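\documentclass[letterpaper,12pt,reqno]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\title{Solomonoff Induction and the Memory of Bayesian Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Solomonoff distribution dominates the output law of every monotone Turing machine.
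Troiani and Murfet showed that for a computable Bayesian model (i.i.d.\ on a finite alphabet,
Lipschitz in its $d$ parameters, with probabilities bounded away from zero) one such law is
within a constant factor of the Bayesian evidence on every string. On strings of length $n$
their law is a Riemann sum with on the order of $n^{2d}$ terms, each a possible state of the
machine. We determine how far this number can be reduced. Let $N(n)$ be the maximum, over
$t\le n$, of the number of configurations a machine can be in just after its $t$-th output.
Every machine with the same guarantee, whatever its design, satisfies
\[
\log N(n)\ \ge\ \log\cN(\cQ,1/n)-O\bigl((\log n)^{2/3}\bigr),
\]
where $\cQ$ is the support of the prior in the space of distributions and $\cN$ is the
covering number. We construct a machine with
$\log N(n)\le\log\cN(\cQ,1/n)+O(\log\log n)$. The memory is thus governed by the scale $1/n$,
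although $n$ samples resolve only the scale $1/\sqrt n$. For an analytic model, regular or
singular, with $\dim\cQ=D\ge1$, the optimum is $n^{D+o(1)}$. It drops to $n^{D/2+o(1)}$ if the
machine is told $n$, or if it only has to dominate the evidence. If the constant factor is
relaxed to $e^{O(n^\gamma)}$, with $\gamma\in[0,1)$ rational, the optimal exponent for a single
machine is $D(1-\gamma)/(1+\gamma)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A monotone Turing machine $T$ that is fed fair coin flips becomes a sampler, and we write
$P_T(z)$ for the probability that its output starts with $z$. The \emph{Solomonoff
distribution} $M$ is obtained in this way from a universal machine. For every $T$ there is a
constant $c_T>0$ with $M\ge c_TP_T$ \cite{Hutter}, so any law that a machine can sample gives
an upper bound on the code length $-\log M$.

Troiani and Murfet \cite{TM} apply this principle to the \emph{Bayesian evidence}
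\[
Z(z):=\int_W\prod_{t=1}^n p(z_t\mid w)\,d\phi(w),\qquad z=z_1\cdots z_n,
\]
of a statistical model with parameter space $W\subseteq\bb R^d$ and prior $\phi$. For each
computable Bayesian model (Definition~\ref{def:model}) they build a machine $B_{\mathfrak m}$
whose law $P$ satisfies
\begin{equation}\label{eq:comparable}
C^{-1}Z(z)\ \le\ P(z)\ \le\ C\,Z(z)\qquad\text{for all strings }z,
\end{equation}
with $C=e^{\pi^2/6}$ \cite[Theorem~2.15]{TM}. Under the hypotheses of Watanabe's free energy
expansion \cite{Watanabe}, they deduce an upper bound on $-\log M$ in which the coefficient of
$\log n$ is the learning coefficient $\lambda$ of singular learning theory.

As they emphasise, the technical difficulty is that one machine must work for all $n$. Their
machine keeps a dyadic cell of $W$ and shrinks it as the output grows, so that the cell has
side about $n^{-2}$ at time $n$. Its law is then a Riemann sum for $Z$ with about $n^{2d}$
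terms, and the machine has to remember which term it is in.

Here we ask how much of this memory is necessary. We measure it by the \emph{width} $N(n)$,
the largest number of configurations available to the machine just after any one of its first
$n$ outputs (Definition~\ref{def:sampler}). Statistics suggests an answer. Suppose that the set
$\cQ$ of distributions supported by the prior has dimension $D$. A sample of size $n$ locates a
point of $\cQ$ only to within $n^{-1/2}$, which leaves about $n^{D/2}$ distinguishable
possibilities. For analytic models this is indeed the right number when the machine is told
$n$.

A single machine needs the square of that number. Our main result (Theorem~\ref{thm:main}) is
that for every computable Bayesian model, every machine satisfying \eqref{eq:comparable} has
\[
\log N(n)\ \ge\ \log\cN(\cQ,1/n)-O\bigl((\log n)^{2/3}\bigr),
\]
where $\cN$ is the covering number, and that some machine satisfying \eqref{eq:comparable} has
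$\log N(n)\le\log\cN(\cQ,1/n)+O(\log\log n)$. The lower bound assumes nothing about the design
of the machine. It may store a parameter, count its past outputs as an urn scheme does, or
combine these with further randomness.

For analytic models (Definition~\ref{def:analytic}) with $D\ge1$ we also determine what is
saved by weakening \eqref{eq:comparable}. For rational $\gamma\in[0,1)$ the optimal width is
$n^{\mathsf e+o(1)}$, with the following exponents (Theorem~\ref{thm:analytic}):
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llc}
machine & guarantee & exponent $\mathsf e$\\ \hline
one for all lengths & $|\log P(z)-\log Z(z)|=O(|z|^\gamma)$ & $D(1-\gamma)/(1+\gamma)$\\
one for each $n$ & $|\log P(z)-\log Z(z)|=O(n^\gamma)$, $|z|\le n$ & $D(1-\gamma)/2$\\
one for all lengths & $P(z)\ge cZ(z)$ & $D/2$
\end{tabular}
\end{center}
At $\gamma=0$, the first two rows say that serving every $n$ doubles the memory $\log N(n)$ to
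leading order. The third row is all that the bound on $-\log M$ uses, so that bound can be
obtained from a machine of width $n^{D/2+o(1)}$.

The lower bound has two stages. First, a very long continuation of the output can single out
any distribution in $\cQ$. Conditioning on such a continuation, the first $n$ steps of the
machine must reproduce the kernel $e^{\langle\theta,k\rangle}$, where $k$ counts the symbols
written and $\theta$ is a vector of log-odds that is revealed only afterwards. At a single
time this kernel can be approximated with few states (Remark~\ref{rem:one-cut}), so an argument
that splits the output once into past and future falls short. Second, we attach to each state
a convex function of $\theta$. At each scale, and in each direction, either this function bends
sharply, and then the state carries information about $\theta$, or it is nearly affine, and
then its slope is an approximate counter for $k$. An entropy argument shows that these costs
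add over all scales. This stage uses \eqref{eq:comparable} on atypical strings, whose symbol
frequencies fluctuate on many time scales.

Standard facts about entropy and convex bodies are collected in Appendix~\ref{app:entropy}, and
those about subanalytic sets in Appendix~\ref{app:subanalytic}. Earlier work is discussed in
Remarks~\ref{rem:classical} and~\ref{rem:related}.

\section{A single machine: memory and metric entropy}
\label{sec:single}

Identify the alphabet $\Sigma$ of bit-strings of length $b$ with $\{0,1,\dots,r\}$, where
$r=2^b-1$. The length $|z|$ of a string is its number of symbols from $\Sigma$. We identify a
distribution $q$ on $\Sigma$ with $(q(1),\dots,q(r))\in\bb R^r$ and write
$q(z):=\prod_tq(z_t)$. The norm $\|\cdot\|$ is the supremum norm, $B(q,\delta)$ is the closed
ball for this norm, and logarithms are natural. Unless stated otherwise, implied constants may
depend on the model and on the constants in the accuracy guarantee under discussion.

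\subsection{Models and samplers}

\begin{definition}[{\cite[Definition~2.1]{TM}}]
\label{def:model}
A \emph{computable Bayesian model} consists of a compact subset $W$ of a rational box in
$\bb R^d$, distributions $p(\cdot\mid w)$ on $\Sigma$ indexed by the points of the box, and a
prior $\phi$ on $W$ with a density $\varphi$, such that:
\begin{enumerate}
\item $p(\sigma\mid w)$ is a computable Lipschitz function of $w$ for each $\sigma\in\Sigma$;
\item $p(\sigma\mid w)\ge\eta$ for some rational $\eta>0$ and all $\sigma,w$;
\item the $\phi$-masses of the dyadic cells of the box are uniformly computable.
\end{enumerate}
Let $\nu$ be the image of $\phi$ under $w\mapsto p(\cdot\mid w)$, and let
$\cQ\subseteq\bb R^r$ be its support. Then $Z(z)=\int q(z)\,d\nu(q)$.
\end{definition}

Summing over dyadic cells shows that $\int h\,d\nu$ is computable, uniformly in a computable
Lipschitz function $h$ given with a Lipschitz constant. In particular $Z$ is computable.

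We write $\cN(\Theta,\delta)$ for the least number of cubes of side $\delta$ that cover a
bounded set $\Theta\subseteq\bb R^r$. Subdividing cubes gives
\begin{equation}\label{eq:subdivide}
\cN(\Theta,\delta/a)\le\lceil a\rceil^r\,\cN(\Theta,\delta)\qquad(a\ge1).
\end{equation}
A string $y$ \emph{has type} $q$ if the number of occurrences of each $\sigma$ is within $1$ of
$|y|\,q(\sigma)$. There are such strings of every length. If $y$ has type $q\in\cQ$ and
$q'\in\cQ$, then condition~(2) gives
\begin{equation}\label{eq:type}
\log\frac{q'(y)}{q(y)}=-|y|\KL(q\,\|\,q')+O(1),
\qquad
\KL(q\,\|\,q')\asymp\|q-q'\|^2 .
\end{equation}

\begin{definition}
\label{def:sampler}
A \emph{sampler} consists of countable sets of \emph{states} $\cS_0,\cS_1,\dots$, with
$|\cS_0|=1$, and nonnegative $\cS_{t-1}\times\cS_t$ matrices $A_t(\sigma)$, for $t\ge1$ and
$\sigma\in\Sigma$, such that each row of $\sum_\sigma A_t(\sigma)$ has sum at most $1$. Its
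\emph{law} and its \emph{width} are
\[
P(z_1\cdots z_n):=A_1(z_1)\cdots A_n(z_n)\mathbf 1,
\qquad
N(n):=\max_{t\le n}|\cS_t| .
\]
\end{definition}

For $x\in\Sigma^t$ and $s\in\cS_t$, let $\alpha(x,s)$ be the probability of writing $x$ and
arriving at $s$. Let $\beta(s,y)$ be the probability, starting from $s$, of writing $y$ next.
Then
\begin{equation}\label{eq:split}
P(xy)=\sum_{s\in\cS_t}\alpha(x,s)\,\beta(s,y).
\end{equation}

\begin{remark}
A monotone Turing machine $T$ is a sampler with law $P_T$. Take for $\cS_t$ the set of
configurations that can occur when the $t$-th symbol has just been completed. A configuration
records the control state, the work tapes, the work heads and the input bit being scanned.
Since the unread input is uniformly random, the configuration determines the law of the rest of
the run.

If no run visits more than $\ell$ work cells before completing $n$ symbols, then
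$\log_2N(n)\le\ell+O(\log\ell)$. Our lower bounds therefore apply to ordinary work space. In our
upper bounds the machines keep the time $t$, and erase their scratch work before each output.
The width charges for neither the clock nor the scratch work.
\end{remark}

\begin{example}
\label{ex:TM}
Between outputs, the machine $B_{\mathfrak m}$ of \cite{TM} needs only $t$ and a dyadic cell of
positive prior mass and side $\asymp t^{-2}$. Since $\phi$ has a density, there are
$\asymp t^{2d}$ such cells. In \cite[Example~2.10]{TM} the model is
$p(1\mid w)=(4+w_1+w_2)/16$ with the uniform prior on $[0,1]^2$, so the width is $\asymp n^4$.
Here $\cQ=[\frac14,\frac38]$. We shall see that the optimal width is $n^{1+o(1)}$ for a single
machine satisfying \eqref{eq:comparable}, and $n^{1/2+o(1)}$ when $n$ is known.
\end{example}

\subsection{A sampler with unbiased rounding}

For the upper bound we keep the idea of progressive refinement from \cite{TM}. We refine in the
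space of distributions, and we replace the centre of a cell by a randomly rounded point.

For $j\in\bb N$ and $a\in2^{-j}\bb Z^r$ put
\[
h_{j,a}(q):=\prod_{i=1}^r\max\{0,\,1-2^j|q(i)-a(i)|\},
\qquad
\pi_j(a):=\int h_{j,a}\,d\nu .
\]
The $h_{j,a}$ are the basis functions for multilinear interpolation on the grid
$2^{-j}\bb Z^r$. Interpolation reproduces every continuous function that is affine in each
variable on each grid cube. Hence
\begin{equation}\label{eq:hats}
\sum_ah_{j,a}(q)=1,\qquad
\sum_aa\,h_{j,a}(q)=q,\qquad
h_{j,a}(q)=\sum_{a'}h_{j,a}(a')\,h_{j+1,a'}(q).
\end{equation}

\begin{definition}
\label{def:rounding}
Let $j(1)\le j(2)\le\cdots$ be a computable sequence of natural numbers such that
$\delta_t:=r2^{-j(t)}/\eta\le\frac12$. The \emph{rounding machine} with this schedule runs the
Markov chain $(a_j)_{j\ge j(1)}$ with initial law $\pi_{j(1)}$ and transitions
\[
\bb P(a_{j+1}=a'\mid a_j=a)=h_{j,a}(a')\,\pi_{j+1}(a')/\pi_j(a).
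\]
At time $t$ it advances the chain to $a_{j(t)}$, forgets the earlier points, and writes a symbol
drawn from the distribution $a_{j(t)}$.
\end{definition}

The transition probabilities sum to $1$ by \eqref{eq:hats}. A point $a$ with $\pi_j(a)>0$ is
within $2^{-j}$ of $\cQ$, so it is a distribution on $\Sigma$. Each random choice is from a
computable distribution on a finite set, and can be made exactly from fair bits by the interval
algorithm \cite{HH}.

\begin{lemma}
\label{lem:rounding}
The rounding machine has width $N(n)=O\bigl(\cN(\cQ,2^{-j(n)})\bigr)$, and for $|z|=n$ its law
satisfies
\[
\exp\Bigl(-\sum_{t\le n}\delta_t^2\Bigr)Z(z)\ \le\ P(z)\ \le\
\exp\Bigl(\sum_{t\le n}\delta_t\Bigr)Z(z).
\]
\end{lemma}

\begin{proof}
The bound on the width follows by counting the grid points within $2^{-j(t)}$ of $\cQ$. For the
law, draw $q\sim\nu$, and given $q$ let $(a_{j(1)},\dots,a_j)$ have probability
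\[
h_{j,a_j}(q)\prod_{i=j(1)}^{j-1}h_{i,a_i}(a_{i+1}).
\]
By \eqref{eq:hats} these laws are consistent as $j$ grows, and given $q$ the point $a_j$ has
mean $q$ and lies within $2^{-j}$ of $q$. Integrating out $q$ gives the Markov chain of
Definition~\ref{def:rounding}. Hence
\[
P(z)=\int q(z)\,\bb E\Bigl[\prod_{t\le n}(1+\xi_t)\Bigm|q\Bigr]d\nu(q),
\qquad
\xi_t:=\frac{a_{j(t)}(z_t)}{q(z_t)}-1,
\]
where $|\xi_t|\le\delta_t$ and $\bb E[\xi_t\mid q]=0$. The upper bound follows from
$1+\xi\le e^\xi$. The lower bound follows from Jensen's inequality and
$\log(1+\xi)\ge\xi-\xi^2$, valid for $|\xi|\le\frac12$.
\end{proof}

\subsection{Convex potentials}

For a string $x$, let $k(x)\in\bb Z^r$ list the numbers of occurrences of $1,\dots,r$. The
\emph{log-odds} of $q\in\cQ$ is the vector $\theta$ with $\theta_i=\log(q(i)/q(0))$, so that
\begin{equation}\label{eq:logodds}
q(x)=q(0)^{|x|}\,e^{\langle\theta,k(x)\rangle}.
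\end{equation}

\begin{definition}
\label{def:represents}
Let $\Theta\subseteq\bb R^r$ be nonempty and bounded, and let $E\ge1$. A sampler
\emph{represents $\Theta$ at time $n$ with error $E$} if for each $\theta\in\Theta$ there is a
function $v_\theta:\cS_n\to[0,\infty)$ such that
\begin{equation}\label{eq:represents}
\Bigl|\,\log\sum_{s\in\cS_n}\alpha(x,s)\,v_\theta(s)-\langle\theta,k(x)\rangle\Bigr|\le E
\qquad\text{for all }x\in\Sigma^n .
\end{equation}
\end{definition}

\begin{remark}
\label{rem:one-cut}
Let $r=1$ and $\Theta=[0,1]$. Summing over $s\in\sqrt n\,\bb Z\cap[0,2n]$, we have for
$0\le k\le n$ and $\theta\in\Theta$
\[
\sum_se^{-(s-k)^2/2n}\;e^{s\theta-n\theta^2/2}
=e^{\theta k}\sum_se^{-(s-k-n\theta)^2/2n}\asymp e^{\theta k}.
\]
So \eqref{eq:represents} can hold with $E=O(1)$ and $|\cS_n|=O(\sqrt n)$. To prove that the
width is nearly $n$ we have to use the earlier sets $\cS_t$ as well.
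\end{remark}

\begin{definition}
The \emph{potential} of a state $s\in\cS_t$ that is reached with positive probability is the
function
\[
\psi_{t,s}(\xi):=\max_{x\in\Sigma^t}\bigl(\log\alpha(x,s)-\langle\xi,k(x)\rangle\bigr),
\qquad\xi\in\bb R^r .
\]
It is finite, convex and $t$-Lipschitz for $\|\cdot\|$.
\end{definition}

\begin{lemma}
\label{lem:path}
Suppose that a sampler with $N:=N(n)<\infty$ represents $\Theta$ at time $n$ with error $E$, and
put $\varepsilon:=\lceil2E+\log(2n^2N^2)\rceil$. Let $x\in\Sigma^n$ and $\theta\in\Theta$, and
write $k_t:=k(x_1\cdots x_t)$. There are states $s_t\in\cS_t$, $0\le t\le n$, such that the
functions
\[
G_t(u):=\psi_{t,s_t}(\theta+u)-\psi_{t,s_t}(\theta)+\langle u,k_t\rangle
\]
satisfy $G_0=0$ and $G_{t'}(u)\ge G_t(u)-\varepsilon$ for all $0\le t<t'\le n$ and all
$u\in\bb R^r$.
\end{lemma}

\begin{proof}
The number $F:=\sum_s\alpha(x,s)v_\theta(s)$ is a sum of nonnegative weights of paths
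$(s_0,\dots,s_n)$. Call a pair of states, at two different times, \emph{light} if the paths
through both have total weight less than $F/(2n^2N^2)$. There are at most $n^2N^2$ pairs, so the
paths containing a light pair have total weight at most $F/2$. Choose a path containing none.

Fix $t<t'$, and abbreviate $\psi=\psi_{t,s_t}$ and $\psi'=\psi_{t',s_{t'}}$. The total weight of
the paths through $s_t$ and $s_{t'}$ is $\alpha(x_1\cdots x_t,s_t)\,c_1c_2$. Here $c_1>0$ is the
$(s_t,s_{t'})$ entry of $A_{t+1}(x_{t+1})\cdots A_{t'}(x_{t'})$, and $c_2>0$ is the $s_{t'}$
entry of $A_{t'+1}(x_{t'+1})\cdots A_n(x_n)v_\theta$. Appending $x_{t+1}\cdots x_{t'}$ to an
arbitrary string of length $t$ shows that
\begin{equation}\label{eq:everywhere}
\psi'(\xi)\ \ge\ \psi(\xi)+\log c_1-\langle\xi,k_{t'}-k_t\rangle\qquad\text{for all }\xi .
\end{equation}
Apply the upper bound in \eqref{eq:represents} to an arbitrary string of length $t'$ followed by
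$x_{t'+1}\cdots x_n$. This gives
\[
\psi'(\theta)+\log c_2\ \le\ \langle\theta,k_n-k_{t'}\rangle+E .
\]
Since the pair $(s_t,s_{t'})$ is not light, the lower bound in \eqref{eq:represents} for $x$
gives
\[
\psi(\theta)+\log c_1+\log c_2\ \ge\ \langle\theta,k_n-k_t\rangle-E-\log(2n^2N^2).
\]
The last two inequalities imply
$\psi'(\theta)\le\psi(\theta)+\log c_1-\langle\theta,k_{t'}-k_t\rangle+\varepsilon$. Subtract
this from \eqref{eq:everywhere} at $\xi=\theta+u$.
\end{proof}

The next lemma says that a Lipschitz convex function cannot bend sharply in many directions at
many separated points. Its proof adapts Aleksandrov's classical estimate for the volume of a
subgradient image.

\begin{lemma}
\label{lem:convex}
Let $R\ge1$ be an integer, and let $\psi:\bb R^r\to\bb R$ be convex and $1$-Lipschitz for
$\|\cdot\|$. Put
\[
\cK(\xi):=\{u\in\bb R^r\mid\|u\|\le R,\ \ \psi(\xi+u)+\psi(\xi-u)-2\psi(\xi)\le2\},
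\]
and let $\rho(\xi)$ be the maximum of $|\det B|$ over the integer $r\times r$ matrices $B$ whose
rows lie in $\cK(\xi)$. Then $1\le\rho(\xi)\le r!\,R^r$. If the points $\xi_1,\xi_2,\dots$ lie in
a common cube of side $R^2$, and in distinct half-open cubes of the grid $R\bb Z^r$, then
\[
\sum_i\frac1{\rho(\xi_i)}\le C_r
\]
for a constant $C_r$ depending only on $r$.
\end{lemma}

\begin{proof}
The set $\cK=\cK(\xi)$ is convex and symmetric, and it contains $[-1,1]^r$. This gives the
bounds on $\rho$. Let $B$ be a maximiser, with rows $B_1,\dots,B_r$, and let
$\Pi:=\{\sum_ic_iB_i\mid|c_i|\le1\}$. By Cramer's rule and maximality, $\Pi$ contains every
integer point of $\cK$, and hence contains $[-1,1]^r$. Given $u\in\cK$, choose $e\in[-1,1]^r$ so
that $y=(u+e)/2$ is an integer point. Then $y\in\cK$, so $u=2y-e\in3\Pi$. Passing to polar
bodies,
\begin{equation}\label{eq:polar}
\vol\cK^\circ\ \ge\ \vol(3\Pi)^\circ=\frac{2^r}{3^r\,r!\,\rho(\xi)} .
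\end{equation}

Let $\xi_0$ be the centre of the large cube and put
$\chi(\zeta):=\psi(\zeta)+|\zeta-\xi_0|_2^2/R^2$, where $|\cdot|_2$ is the Euclidean norm.
Choose a subgradient $p_i$ of $\chi$ at $\xi_i$ and let
\[
V_i:=\{u\mid\chi(\xi_i+u)\le\chi(\xi_i)+\langle p_i,u\rangle+1\}.
\]
This is a convex body with $0$ in its interior. Because of the quadratic term, its points satisfy
$|u|_2\le R$. Adding the defining inequalities at $u$ and $-u$ shows that
$V_i\cap-V_i\subseteq\cK(\xi_i)$. Therefore
\[
\cK(\xi_i)^\circ\subseteq\operatorname{conv}(V_i^\circ\cup-V_i^\circ)
\subseteq V_i^\circ-V_i^\circ .
\]
By \eqref{eq:polar} and the Rogers--Shephard inequality \eqref{eq:RS}, we have
$\vol V_i^\circ\ge c_r/\rho(\xi_i)$ for some $c_r>0$.

Let $y\in V_i^\circ$. The convex function
$u\mapsto\chi(\xi_i+u)-\chi(\xi_i)-\langle p_i+y,u\rangle$ vanishes at $0$ and is nonnegative on
the boundary of $V_i$, so it has a global minimum in $V_i$. Thus $p_i+y$ is a subgradient of
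$\chi$ at a point $\zeta$ with $\|\zeta-\xi_i\|\le R$.

This has two consequences. Since $\|\zeta-\xi_0\|\le2R^2$, all the sets $p_i+V_i^\circ$ lie in a
ball whose radius depends only on $r$. Since $\chi$ is strictly convex, the vector $p_i+y$
determines $\zeta$, so no vector belongs to more than $3^r$ of these sets. The sum of their
volumes is therefore bounded in terms of $r$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}
\label{thm:kernel}
If a sampler represents $\Theta$ at time $n\ge2$ with error $E$, then
\[
\log N(n)\ \ge\ \log\cN(\Theta,E/n)-O\bigl((\log n)^{2/3}\bigr).
\]
The implied constant depends only on $r$ and on a bound for the diameter of $\Theta$.
\end{theorem}

\begin{proof}
All constants in the proof have the stated dependence. We may assume that $n$ is large and that
$N:=N(n)\le\cN(\Theta,E/n)$. Then $\log N=O(\log n)$, and the number $\varepsilon$ of
Lemma~\ref{lem:path} is $O(E\log n)$.

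\medskip\noindent\emph{Step 1: scales.}
Put
\[
R:=\bigl\lceil\exp\bigl((\log n)^{2/3}\bigr)\bigr\rceil,\qquad
K:=\lceil\log n\rceil+1\le R,
\]
and let $J$ be the largest integer with $K\varepsilon R^{J+2}\le n$. Then
$R^{-J}\le R^{O(1)}E/n$, so by \eqref{eq:subdivide} it suffices to prove
\begin{equation}\label{eq:goal}
\log\cN(\Theta,R^{-J})\le\log N+O\bigl((\log n)^{2/3}\bigr).
\end{equation}
This is trivial if $J\le0$, so assume $J\ge1$. Note that $J\le(\log n)^{1/3}$. Define
\[
g:=\Bigl\lfloor\frac n{KR^{J+2}}\Bigr\rfloor\ge\varepsilon,\qquad
g_j:=gR^{j+1}\quad(1\le j\le J),\qquad
\Lambda:=gR^{J+2}.
\]
We have $K\Lambda\le n\le2K\Lambda$.

\medskip\noindent\emph{Step 2: a random parameter and a random string.}
Choose one point of $\Theta$ in each half-open cube of the grid $R^{-J}\bb Z^r$ that meets
$\Theta$. Let $\theta$ be uniform on the chosen points, so that
$H(\theta)\ge\log\cN(\Theta,R^{-J})$. Independently, let $U_{j,l}$, for $1\le j\le J$ and
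$l\ge1$, be independent and uniform on $[0,1]^r$, and set
\[
f_t:=\frac1{rJ}\sum_{j=1}^JU_{j,\lceil t/g_j\rceil}\ \in[0,1/r]^r .
\]
We build a string $X\in\Sigma^n$ whose counts $k_t$ follow these frequencies. At a time
$t\equiv i\pmod r$, with $1\le i\le r$, write the symbol $i$ if it has so far occurred fewer than
$\lfloor\sum_{t'\le t}f_{t'}(i)\rfloor$ times, and write $0$ otherwise. This floor grows by at
most $1$ in $r$ steps, so it equals the count of $i$ after each such time. Hence
\begin{equation}\label{eq:track}
\Bigl\|k_t-\sum_{t'\le t}f_{t'}\Bigr\|\le2\qquad\text{for all }t\le n.
\end{equation}
Fix a choice of path in Lemma~\ref{lem:path} for each possible value of $(X,\theta)$. This
defines random states $S_t$ and random functions $G_t$.

Split $\{1,\dots,K\Lambda\}$ into $K$ consecutive windows of length $\Lambda$. The minimum of the
mutual information $I(\theta;S_t)$ over a window lies in $[0,\log N]$. So for some window
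$\mathcal I$, the minimum over the next window exceeds the minimum over $\mathcal I$ by at most
$\log N/(K-1)=O(1)$. We obtain a time $t^*\le n$, later than all of $\mathcal I$, with
\begin{equation}\label{eq:window}
I(\theta;S_{t^*})\le I(\theta;S_t)+O(1)\qquad\text{for all }t\in\mathcal I .
\end{equation}

\medskip\noindent\emph{Step 3: a potential that bends reveals the parameter.}
For $1\le j\le J$, apply Lemma~\ref{lem:convex} to the $1$-Lipschitz convex function
\[
\xi\longmapsto\frac{R^{j+1}}n\,\psi_{t^*,S_{t^*}}(R^{-j-1}\xi)
\]
at the point $\xi=R^{j+1}\theta$. Let $B_j$ be a maximising matrix, chosen by a fixed rule, and
let $\rho_j:=|\det B_j|$. These are functions of $(S_{t^*},\theta)$. The tuple
$\cB:=(B_1,\dots,B_J)$ satisfies
\begin{equation}\label{eq:HB}
H(\cB)\le Jr^2\log(2R+1)=O(\log n).
\end{equation}

Let $\theta^{(j)}$ be the half-open cube of the grid $R^{-j}\bb Z^r$ containing $\theta$. After
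scaling by $R^{j+1}$, the cubes $\theta^{(j)}$ and $\theta^{(j-1)}$ have sides $R$ and $R^2$. Fix
the values of $S_{t^*}$ and $\theta^{(j-1)}$. In each possible cube $\theta^{(j)}$, take a
possible value of $\theta$ at which $\rho_j$ is smallest. By Lemma~\ref{lem:convex}, the
reciprocals of these smallest values have sum at most $C_r$. Gibbs' inequality \eqref{eq:gibbs}
then gives
\[
H\bigl(\theta^{(j)}\bigm|\theta^{(j-1)},S_{t^*}\bigr)\le\bb E\log\rho_j+O(1).
\]
Since $H(\theta^{(0)})=O(1)$ and $\theta^{(J)}$ determines $\theta$, the chain rule yields
\begin{equation}\label{eq:knows}
H(\theta\mid S_{t^*})\le\sum_{j=1}^J\bb E\log\rho_j+O(J).
\end{equation}

\medskip\noindent\emph{Step 4: a potential that does not bend is a counter.}
Let $u$ be a row of $R^{-j-1}B_j$. Then $\|u\|\le1$, and by the choice of $B_j$,
\[
G_{t^*}(u)+G_{t^*}(-u)\le2nR^{-j-1}.
\]
Lemma~\ref{lem:path} gives $G_{t^*}(-u)\ge-\varepsilon$, and then
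$-\varepsilon\le G_t(u)\le2nR^{-j-1}+2\varepsilon$ for all $t\le t^*$. It also says that every
increment of $t\mapsto G_t(u)$ is at least $-\varepsilon$. So for times $t_0<\dots<t_L\le t^*$,
with $L\ge1$,
\begin{equation}\label{eq:variation}
\sum_{l=1}^L\bigl|G_{t_l}(u)-G_{t_{l-1}}(u)\bigr|\le2nR^{-j-1}+5L\varepsilon .
\end{equation}
Define $Y_j(t)\in\bb Z^r$ to be the vector whose entry for the row $u$ is
\begin{equation}\label{eq:counter}
\Bigl\lfloor\frac{\psi_{t,S_t}(\theta)-\psi_{t,S_t}(\theta+u)}g\Bigr\rfloor
=\Bigl\lfloor\frac{\langle u,k_t\rangle-G_t(u)}g\Bigr\rfloor .
\end{equation}
The left side shows that $Y_j(t)$ is a function of $(S_t,\theta,\cB)$. Writing
$Y_{>j}:=(Y_{j+1},\dots,Y_J)$, we therefore have
\begin{equation}\label{eq:chain}
H(S_t\mid\theta)\ \ge\ H(S_t\mid\theta,\cB)\ \ge\
\sum_{j=1}^JH\bigl(Y_j(t)\bigm|Y_{>j}(t),\theta,\cB\bigr).
\end{equation}

\medskip\noindent\emph{Step 5: the entropy of the counters.}
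Fix $j$, and split $\mathcal I$ into its $g_j$ residue classes modulo $g_j$. Let $t_0<\dots<t_L$
be one class. Then $L+1=\Lambda/g_j\ge R$ and $n/L\le4Kg_j$. For $1\le l\le L$ let $\bar f_l$ be
the average of $f_t$ over $t_{l-1}<t\le t_l$. By \eqref{eq:track},
$k_{t_l}-k_{t_{l-1}}=g_j\bar f_l+O(1)$. Combining this with \eqref{eq:variation},
\eqref{eq:counter} and $\varepsilon\le g$, we get for every $i\ge j$, and for every outcome,
\begin{equation}\label{eq:increments}
Y_i(t_l)-Y_i(t_{l-1})=R^{j-i}B_i\bar f_l+e_{i,l},
\qquad
\frac1L\sum_{l=1}^L\|e_{i,l}\|=O(1+KR^{j-i}).
\end{equation}
Write $\mathbf Y_j$ and $\mathbf Y_{>j}$ for the sequences of values at the times
$t_0,\dots,t_L$.

The counters with $i>j$ move slowly along this class. Indeed $\|B_i\bar f_l\|\le R$ and
$K\le R$, so by \eqref{eq:increments} their increments have average norm $O(1)$. Their initial
values are determined by $(S_{t_0},\theta,\cB)$. By \eqref{eq:moment},
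\begin{equation}\label{eq:slow}
H(\mathbf Y_{>j}\mid\theta,\cB)\le\log N+O(JL).
\end{equation}

The counter $Y_j$, on the other hand, carries information about
$\bar f:=(\bar f_1,\dots,\bar f_L)$. Write $t_0/g_j=l_0+\omega$ with $l_0\in\bb N$ and
$0\le\omega<1$. Then
\[
rJ\bar f_l=(1-\omega)\,U_{j,l_0+l}+\omega\,U_{j,l_0+l+1}
+(\text{terms from scales other than }j).
\]
One of the two coefficients is at least $\frac12$. Condition on all the variables $U$ except the
$L$ vectors that appear with that coefficient. The map from these vectors to $\bar f$ is affine
and triangular, with diagonal entries at least $1/(2rJ)$. So $\bar f$ has a density bounded by
$(2rJ)^{rL}$. As $\bar f$ is independent of $\theta$, its differential entropy satisfies
\[
h(\bar f\mid\theta)\ge-rL\log(2rJ).
\]
Given $(\mathbf Y_j,\theta,\cB)$, equation \eqref{eq:increments} expresses $e_{j,l}$ as a
constant minus $B_j\bar f_l$. By this change of variables, \eqref{eq:moment} and concavity of the
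logarithm,
\begin{align*}
h(\bar f\mid\mathbf Y_j,\theta,\cB)
&\le\sum_{l=1}^L\bigl(h(e_{j,l}\mid\mathbf Y_j,\theta,\cB)-\bb E\log\rho_j\bigr)\\
&\le O(L\log K)-L\,\bb E\log\rho_j .
\end{align*}
The difference of these two differential entropies is $I(\bar f;\mathbf Y_j,\cB\mid\theta)$,
which is at most $H(\mathbf Y_j\mid\theta,\cB)+H(\cB)$. With \eqref{eq:HB} this gives
\begin{equation}\label{eq:fast}
H(\mathbf Y_j\mid\theta,\cB)\ge L\,\bb E\log\rho_j-O(L\log\log n)-O(\log n).
\end{equation}

Finally, by subadditivity and because conditioning does not increase entropy,
\begin{align*}
\sum_{l=0}^LH\bigl(Y_j(t_l)\bigm|Y_{>j}(t_l),\theta,\cB\bigr)
&\ge H(\mathbf Y_j\mid\mathbf Y_{>j},\theta,\cB)\\
&\ge H(\mathbf Y_j\mid\theta,\cB)-H(\mathbf Y_{>j}\mid\theta,\cB).
\end{align*}
Insert \eqref{eq:slow} and \eqref{eq:fast}, and divide by $L+1\ge R\ge\log n$, recalling that
$\log\rho_j=O(\log R)$. Averaging over the residue classes, we obtain
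\begin{equation}\label{eq:counts}
\frac1\Lambda\sum_{t\in\mathcal I}H\bigl(Y_j(t)\bigm|Y_{>j}(t),\theta,\cB\bigr)
\ \ge\ \bb E\log\rho_j-O(J+\log\log n).
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
Sum \eqref{eq:counts} over $j$. By \eqref{eq:knows}, \eqref{eq:chain} and
$J\le(\log n)^{1/3}$,
\[
H(\theta\mid S_{t^*})\le\frac1\Lambda\sum_{t\in\mathcal I}H(S_t\mid\theta)
+O\bigl((\log n)^{2/3}\bigr).
\]
Now add the average of \eqref{eq:window} over $t\in\mathcal I$. The left side becomes
$H(\theta)$. On the right, $I(\theta;S_t)+H(S_t\mid\theta)=H(S_t)\le\log N$ for each $t$. This
proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}
\label{thm:main}
Fix a computable Bayesian model.
\begin{enumerate}
\item Every sampler satisfying \eqref{eq:comparable} for some constant $C$, and in particular
every such monotone Turing machine, has
\[
\log N(n)\ \ge\ \log\cN(\cQ,1/n)-O\bigl((\log n)^{2/3}\bigr).
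\]
\item For every $C>1$ there is a monotone Turing machine satisfying \eqref{eq:comparable} with
\[
\log N(n)\ \le\ \log\cN(\cQ,1/n)+O(\log\log n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\Theta$ be the set of log-odds of the points of $\cQ$. Fix $n$, and fix $q\in\cQ$ with
log-odds $\theta$. Consider strings $y$ of type $q$ with $|y|\to\infty$. Every neighbourhood of
$q$ has positive $\nu$-mass, so by \eqref{eq:type} the posterior $q'(y)\,d\nu(q')/Z(y)$ converges
weakly to the point mass at $q$. Hence $Z(xy)/Z(y)\to q(x)$ for each of the finitely many
$x\in\Sigma^n$. Choose $y$ so that all these ratios are within a factor $2$ of their limits, and
put
\[
v_\theta(s):=\frac{\beta(s,y)}{q(0)^n\,Z(y)}\qquad(s\in\cS_n).
\]
By \eqref{eq:comparable}, \eqref{eq:split} and \eqref{eq:logodds}, the sum
$\sum_s\alpha(x,s)v_\theta(s)$ is within a factor $2C$ of $e^{\langle\theta,k(x)\rangle}$. So the
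sampler represents $\Theta$ at time $n$ with error $E=1+\log C$. The log-odds map is bi-Lipschitz
on $\cQ$, so \eqref{eq:subdivide} gives $\cN(\Theta,E/n)\asymp\cN(\cQ,1/n)$. Apply
Theorem~\ref{thm:kernel}.

(2) Use Lemma~\ref{lem:rounding} with a schedule for which
$\delta_t\asymp1/(t\log^2(t+1))$ and $\sum_t\delta_t\le\log C$. By \eqref{eq:subdivide} the width
is $O\bigl(\cN(\cQ,1/n)\log^{2r}n\bigr)$.
\end{proof}

\section{Analytic models: memory and accuracy}
\label{sec:analytic}

We now add the analyticity assumptions of singular learning theory
\cite[Definitions~B.7 and~B.9]{TM}. No true distribution is involved.

\begin{definition}
\label{def:analytic}
A computable Bayesian model is \emph{analytic} if:
\begin{enumerate}
\item $W$ is a compact semianalytic set;
\item each $p(\sigma\mid\cdot)$ agrees on $W$ with a function that is real analytic near $W$;
\item $\varphi=\varphi_1\varphi_2$, where $\varphi_1>0$ is smooth and $\varphi_2\ge0$ is real
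analytic near $W$.
\end{enumerate}
Let $W'$ be the set of interior points of $W$ at which $\varphi>0$. Let $D$ be the maximum on
$W'$ of the rank of the Fisher information matrix, which is the rank of the derivative of
$w\mapsto p(\cdot\mid w)$.
\end{definition}

By Appendix~\ref{app:subanalytic}, $\phi(W')=1$, and $\cQ$ is the image of the closure
$\overline{W'}$ and is a compact subanalytic set of dimension $D$. We assume $D\ge1$, since
otherwise $\cQ$ is finite and bounded width suffices. Write
\[
\widehat Z(z):=\max_{q\in\cQ}q(z).
\]

\begin{lemma}
\label{lem:geometry}
For an analytic model there are $c,\kappa>0$ and a set $\cQ_0\subseteq\cQ$ such that the
following hold for all $0<\delta\le1$ and $n\ge1$.
\begin{enumerate}
\item $\cN(\cQ,\delta)\asymp\delta^{-D}$. The set $\cQ_0$ contains at least $c\delta^{-D}$ points
at mutual distance greater than $\delta$, and $\nu(B(q,\delta))\ge c\delta^D$ for all
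$q\in\cQ_0$.
\item $cn^{-\kappa}\widehat Z(z)\le Z(z)\le\widehat Z(z)$ whenever $|z|\le n$.
\item $\cQ$ has a partition into $O(\delta^{-D})$ Borel sets such that, for every string $z$, the
function
\[
u_z(q):=\sqrt{\log\bigl(\widehat Z(z)/q(z)\bigr)}
\]
varies by at most $\delta\sqrt{|z|}$ on each part.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Theorem~\ref{thm:param} gives $\cN(\cQ,\delta)=O(\delta^{-D})$. Near a point of $W'$ where
the rank is $D$, the rank is constant and $\varphi$ is bounded below. There the map
$w\mapsto p(\cdot\mid w)$ is a submersion onto a $D$-dimensional submanifold. A small closed disc
$\cQ_0$ in this submanifold has the stated properties, and these give the lower bound on
$\cN(\cQ,\delta)$.

(2) On $\overline{W'}$ put
$F(w):=\min\{\operatorname{dist}(w,\bb R^d\setminus W'),\varphi_2(w)\}$, and let
\[
\mu(\delta):=\inf_{w\in\overline{W'}}\ \sup\{F(w')\mid w'\in W',\ \|w'-w\|\le\delta\}.
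\]
This is a subanalytic function of $\delta$. It is positive, because $\overline{W'}$ has a finite
$\delta$-net inside $W'$. By Appendix~\ref{app:subanalytic}, $\mu(\delta)\ge\delta^{O(1)}$ for
small $\delta$. As $\varphi_2$ has bounded gradient on $W$, within distance $2\delta$ of any
$w\in\overline{W'}$ there is a ball in $W'$ of radius at least $\delta^{O(1)}$ on which
$\varphi\ge\delta^{O(1)}$. Since the model is Lipschitz, it follows that
$\nu(B(q,\delta))\ge c'\delta^\kappa$ for all $q\in\cQ$ and $\delta\le1$, with suitable
$c',\kappa>0$. Now let $q$ maximise $q(z)$. For $q'\in\cQ\cap B(q,1/n)$ we have
$q'(z)\ge e^{-O(1)}\widehat Z(z)$. Integrating over this ball proves the lower bound, and the
upper bound is immediate.

(3) Each map given by Theorem~\ref{thm:param} extends to a map $[0,1]^D\to\cQ$ with Lipschitz
derivative. Compose it with $\sin^2$ in each variable, to obtain $\Phi:\bb R^D\to\cQ$ with
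bounded Lipschitz derivative. The function $h:=u_z^2\circ\Phi$ is nonnegative on all of
$\bb R^D$, and its gradient is $C_0|z|$-Lipschitz for some constant $C_0$. For $z$ nonempty, a
gradient step of size $1/(C_0|z|)$ lowers $h$ by at least $|\nabla h|_2^2/(2C_0|z|)$. Hence
$|\nabla h|_2^2\le2C_0|z|\,h$, which is Glaeser's inequality \cite{Glaeser}. So $\sqrt h$ is
$O(\sqrt{|z|})$-Lipschitz. Cut $[0,\pi/2]^D$ into cubes whose side is a small multiple of
$\delta$, take their images under the finitely many maps $\Phi$, and make these images disjoint.
\end{proof}

We say that a guarantee \emph{has exponent} $\mathsf e$ if all samplers meeting it have
$N(n)\ge n^{\mathsf e-o(1)}$, and it can be met by monotone Turing machines with
$N(n)\le n^{\mathsf e+o(1)}$. All the machines that we construct write infinitely many symbols
almost surely.

\begin{theorem}
\label{thm:analytic}
Fix an analytic computable Bayesian model with $D\ge1$, and a rational $\gamma\in[0,1)$.
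\begin{enumerate}
\item For a single sampler, the guarantee $|\log P(z)-\log Z(z)|=O(|z|^\gamma)$ for all $z$ has
exponent $D(1-\gamma)/(1+\gamma)$.
\item For a sampler that may depend on $n$, the guarantee $|\log P(z)-\log Z(z)|=O(n^\gamma)$ for
all $|z|\le n$, with a constant independent of $n$, has exponent $D(1-\gamma)/2$. The machines
attaining it can be computed from $n$.
\item For a single sampler, the guarantee that $P\ge cZ$ for some $c>0$ has exponent $D/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the lower bounds]
(1) Let $q\in\cQ$ have log-odds $\theta$, and let $y$ have type $q$ and length
$n':=\lceil n^{2/(1+\gamma)}\rceil\ge n$. For $x\in\Sigma^n$ and $q'\in\cQ$, equation
\eqref{eq:type} gives
\[
\log\frac{q'(xy)}{q(xy)}\le O(n\|q'-q\|)-cn'\|q'-q\|^2+O(1)\le O(n^2/n')+O(1).
\]
By Lemma~\ref{lem:geometry}(2), $|\log Z(xy)-\log q(xy)|=O(n^2/n'+\log n)$. The guarantee at
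length $n+n'$ then shows that $|\log P(xy)-\log q(xy)|\le E$ for some
\[
E=O\bigl(n^{2\gamma/(1+\gamma)}+\log n\bigr)
\]
independent of $x$ and $q$. Taking $v_\theta(s):=\beta(s,y)/(q(0)^nq(y))$, we see that the
sampler represents the log-odds of $\cQ$ at time $n$ with error $E$. Theorem~\ref{thm:kernel} and
Lemma~\ref{lem:geometry}(1) give $N(n)\ge(n/E)^Dn^{-o(1)}$, as required.

(2) This is a fooling set argument. Put $E:=n^\gamma+\log n$ and $N:=N(n)$. We may assume
$N\le n^D$. For each $q\in\cQ$ choose a string $x_q$ of type $q$ and length
$\lfloor n/2\rfloor$. By \eqref{eq:split} there is a state $s_q$ with
$\alpha(x_q,s_q)\beta(s_q,x_q)\ge P(x_qx_q)/N$. If $s_q=s_{q'}$, then
\[
P(x_qx_{q'})\,P(x_{q'}x_q)\ge N^{-2}P(x_qx_q)\,P(x_{q'}x_{q'}).
\]
By Lemma~\ref{lem:geometry}(2) and \eqref{eq:type},
\[
Z(x_qx_q)\ge cn^{-\kappa}q(x_q)^2,\qquad
Z(x_qx_{q'})\le q(x_q)\,q'(x_{q'})\,e^{O(1)-cn\|q-q'\|^2}.
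\]
Together with the guarantee, these inequalities force $n\|q-q'\|^2=O(E)$. So $\cQ$ is covered by
$N$ sets of diameter $O(\sqrt{E/n})$, and $N\ge c'(n/E)^{D/2}$ by Lemma~\ref{lem:geometry}(1).

(3) Let $C_1$ be a large constant. For large $n$, choose $\asymp n^{D/2}$ points $q_i\in\cQ_0$ at
mutual distance greater than $C_1n^{-1/2}$. The sets
\[
\mathcal E_i:=\{x\in\Sigma^n\mid\|k(x)/n-q_i\|\le\tfrac12C_1n^{-1/2}\}
\]
are disjoint. By Chebyshev's inequality, $\mathcal E_i$ has probability at least $\frac12$ under
every $q\in\cQ\cap B(q_i,n^{-1/2})$. By Lemma~\ref{lem:geometry}(1) and the guarantee, the
strings $xy$ with $x,y\in\mathcal E_i$ have total $P$-probability $p_i\ge c'n^{-D/2}$.

Let $\alpha_{i,s}$ and $\beta_{i,s}$ be the sums of $\alpha(x,s)$ and of $\beta(s,x)$ over
$x\in\mathcal E_i$. Then $p_i=\sum_s\alpha_{i,s}\beta_{i,s}$, while $\sum_{i,s}\alpha_{i,s}\le1$
and $\sum_{i,s}\beta_{i,s}\le N(n)$. By the Cauchy--Schwarz inequality,
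\[
c''n^{D/4}\le\sum_i\sqrt{p_i}\le\sum_{i,s}\sqrt{\alpha_{i,s}\beta_{i,s}}\le\sqrt{N(n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds]
For (3), use Lemma~\ref{lem:rounding} with $\delta_t\asymp1/(\sqrt t\,\log(t+1))$. Then
$\sum_t\delta_t^2<\infty$, and the width is $O(n^{D/2}\log^Dn)$.

\medskip\noindent\emph{The case $\gamma=0$.}
Part (1) is Theorem~\ref{thm:main}(2). For (2), take the partition of
Lemma~\ref{lem:geometry}(3) with $\delta=1/(\sqrt n\log n)$, choose a point $q_V$ in each part
$V$, and put $P(z):=\sum_V\nu(V)\,q_V(z)$. This is the law of a sampler that draws $V$ once and
remembers it, so its width is $O(n^{D/2}\log^Dn)$.

Let $|z|\le n$, and recall that $q(z)=\widehat Z(z)e^{-u_z(q)^2}$. On a part where
$\inf u_z^2\le(\kappa+1)\log n$, the function $u_z^2$ varies by $O(1/\sqrt{\log n})$. The other
parts contribute at most $n^{-\kappa-1}\widehat Z(z)=O(Z(z)/n)$ to each of $P(z)$ and $Z(z)$.
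Thus $P(z)=(1+o(1))Z(z)$, uniformly for $|z|\le n$. For large $n$, the finitely many inequalities
$Z(z)/2<P(z)<2Z(z)$ therefore hold, and they persist when the points and weights are replaced by
close rational ones. Since $Z$ is computable, such points and weights can be found by search.

\medskip\noindent\emph{The case $\gamma>0$.}
The rational open balls of positive $\nu$-mass can be enumerated. Taking limits of nested
sequences of them gives a computable dense sequence in $\cQ$. Let $q_0$ be one of its points. For
$i\ge1$ put $n_i:=2^i$ and $E_i:=\lceil n_i^\gamma\rceil$. There is a list $F_i$ of
$O\bigl((n_i/E_i)^{D/2}\bigr)$ points of the dense sequence such that
\begin{equation}\label{eq:net}
\max_{q\in F_i}q(z)>e^{-2E_i}Z(z)\qquad\text{for all }|z|\le n_i .
\end{equation}
Indeed, one point from each part in Lemma~\ref{lem:geometry}(3), with $\delta^2=E_i/n_i$, makes
the maximum at least $e^{-E_i}\widehat Z(z)$, and the strict inequalities survive a small
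perturbation. They also allow $F_i$ to be found by search. As $\log|F_i|=O(E_i)$, the uniform
mixture over $F_i$, with $i=\lceil\log_2n\rceil$, proves (2) by \eqref{eq:net} and
Lemma~\ref{lem:geometry}(2).

For (1) we combine these mixtures, delaying each choice for as long as the error budget allows.
For each $q\in F_i$ compute a rational point $\tilde q$ with $\|\tilde q-q\|\le1/(in_i)$.
\emph{Procedure $i$} chooses $q\in F_i$ uniformly and writes its $t$-th symbol as follows.
\begin{itemize}
\item For $t\le E_i$ it draws from $q_0$.
\item For $E_i<t\le n_i$, let $\delta_{i,t}$ be the largest power of $2$ not exceeding
$E_i/(it)$. Divide $F_i$ into classes according to the half-open dyadic cube of side
$\delta_{i,t}$ that contains $\tilde q$. It draws from the first member of the class of $q$.
\item For $t>n_i$ it draws from $q$.
\end{itemize}
The classes are nested. So the procedure need only remember the current class, choosing each
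subclass, when it is needed, with probability proportional to its size. Since
$\delta_{i,t}\ge1/(2in_i)$, the classes at time $t$ have diameter $O(\delta_{i,t})$, and there
are $O(\delta_{i,t}^{-D})$ of them. Also $\sum_t\delta_{i,t}=O(E_i)$. The law of procedure $i$ is
therefore
\[
P_i(z)=e^{O(E_i)}\,\frac1{|F_i|}\sum_{q\in F_i}q(z)\qquad\text{for all }z .
\]
Choose a positive integer $C_2$ with $P_i\le2^{C_2E_i}\widehat Z$ for all $i$. Our machine
follows procedure $i$ with probability $2^{-i-C_2E_i}$, and with the remaining probability it
draws from $q_0$ forever. For $|z|=n$ its law satisfies
$P(z)\le2\widehat Z(z)=O(n^\kappa)Z(z)$. Using \eqref{eq:net} for the least $i$ with $n_i\ge n$,
it also satisfies $P(z)\ge e^{-O(n^\gamma)}Z(z)$. So the guarantee holds.

Procedure $i$ draws from $q_0$ up to time $E_i$, so the machine can wait until time $E_i+1$ to
decide whether to follow it. At time $t$ it is either undecided, or in one of the $O(\log t)$
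procedures with $E_i<t$. The number of states of such a procedure is at most a constant times
\[
\min\Bigl\{\frac{it}{E_i},\sqrt{\frac{n_i}{E_i}}\Bigr\}^D
\le i^D\min\bigl\{t\,n_i^{-\gamma},\,n_i^{(1-\gamma)/2}\bigr\}^D
\le i^D\,t^{D(1-\gamma)/(1+\gamma)} .
\]
For the last step, note that the two terms in the minimum are monotone in opposite directions and
agree when $n_i=t^{2/(1+\gamma)}$. Summing over $i=O(\log t)$ completes the proof.
\end{proof}

\begin{remark}
The restriction $C>1$ in Theorem~\ref{thm:main}(2) is needed. If $P=Z$, then by \eqref{eq:split}
the width $N(n)$ is at least the rank of the matrix $(Z(xy))_{x,y\in\Sigma^n}$. This is the
classical rank bound for weighted automata and branching programs; see \cite{Nisan}. The matrix
is the Gram matrix of the functions $q\mapsto q(x)$ in $L^2(\nu)$. Take the uniform prior on
$[0,1]$ and the model with log-odds $w\,a$, where $a\in\bb R^r$ has computable entries that are
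linearly independent over $\bb Q$. Distinct count vectors $k$ give linearly independent functions
$e^{w\langle a,k\rangle}$, so the rank is $\binom{n+r}r$. For this one-parameter model, exact
sampling needs width at least of order $n^{2^b-1}$, while any fixed $C>1$ allows $n^{1+o(1)}$.
\end{remark}

\begin{remark}
The exponents in Theorem~\ref{thm:analytic} do not depend on the singularities of the model. The
learning coefficient does constrain the probabilities of the states. Assume
\eqref{eq:comparable}, and let $X,X'$ be independent samples of size $n$ from a true distribution
for which Watanabe's expansion \cite{Watanabe}
\[
-\log Z(X)=-\sum_{t\le n}\log p(X_t\mid w_0)+\lambda\log n-(m-1)\log\log n+O_{\bb P}(1)
\]
holds, where $w_0$ is an optimal parameter and $m$ is the multiplicity of $\lambda$. Let $\pi(s)$
be the probability of reaching $s\in\cS_n$. Let $S$ be the state at time $n$ in a run conditioned
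to begin with $XX'$. Then
\[
\bb E[\pi(S)\mid X,X']
\le\frac{\bigl(\sum_s\alpha(X,s)\bigr)\bigl(\sum_s\pi(s)\beta(s,X')\bigr)}{P(XX')}
\le C^3\,\frac{Z(X)Z(X')}{Z(XX')} .
\]
By Markov's inequality, $-\log\pi(S)\ge\lambda\log n-(m-1)\log\log n-O_{\bb P}(1)$.
\end{remark}

\begin{remark}
\label{rem:classical}
For a regular model, where $D=d=2\lambda$, the quantity $\frac d2\log n$ is classical. To leading
order it is the redundancy of the Bayesian mixture \cite{CB}, and also the mutual information
between $n$ past symbols and the future \cite{BNT}. This information has to pass through the
state of a sampler, and the lower bounds in parts (2) and (3) of Theorem~\ref{thm:analytic} are
versions of that familiar observation. We know of no earlier lower bound under
\eqref{eq:comparable} that goes beyond it. Theorem~\ref{thm:main} shows that the memory of a
single machine is twice this information, to leading order.
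\end{remark}

\begin{remark}
\label{rem:related}
The closest argument that we know is Wang's \cite{Wang}. He shows that a \emph{deterministic}
read-once branching program which estimates the $r$ symbol counts to within a small multiple of
$n$ needs width of order $n^r$. Following Ajtai et al.\ \cite{Ajtai}, he labels each state by the
range of the counts that lead to it, and uses the fact that these ranges can only grow. Our
potential is a weighted analogue of his label: for a deterministic program, $\psi_{t,s}(-\xi)$ is
the support function of the set of such counts. A sampler is randomised and can avoid counting
altogether by storing a parameter. This is why we need Lemma~\ref{lem:convex} and the comparison
of the two costs at every scale.

Information-theoretic lower bounds for randomised counting on random inputs were developed for
the coin problem \cite{BGW}; see also \cite{BGZ}. Samplers in our sense are monotone algebraic
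branching programs. Fournier, Malod, Szusterman and Tavenas \cite{FMST} showed that the exact
complexity of such programs is not determined by the nonnegative ranks at the individual cuts,
and Remark~\ref{rem:one-cut} exhibits a similar phenomenon. Space-bounded sampling is studied in
\cite{CGZ}. Draper and Saad \cite{DS} bound the memory kept between outputs in terms of the
random bits wasted when sampling a fixed i.i.d.\ law. Feng and Meng \cite{FM} give memory bounds
for prediction and generation, including for stationary hidden-state sources.
\end{remark}

\appendix

\section{Entropy and convexity}
\label{app:entropy}

We write $H$ for Shannon entropy, $h$ for differential entropy and $I$ for mutual information,
and use their standard properties \cite{CT}. In the proof of Theorem~\ref{thm:kernel},
differential entropy is applied only to bounded random vectors with bounded densities,
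conditioned on variables that take finitely many values. All the quantities are therefore finite.
For an invertible matrix $B$ and a constant vector $v$ we have
$h(B\xi+v)=h(\xi)+\log|\det B|$.

Gibbs' inequality states that for a discrete random variable $\xi$ and a positive function $\rho$
on its set of values,
\begin{equation}\label{eq:gibbs}
H(\xi)\le\bb E\log\rho(\xi)+\log\sum_x\frac1{\rho(x)} .
\end{equation}
The same holds for $h$, with an integral in place of the sum. Taking
$\rho(x)=\exp\bigl(\|x\|/(1+\bb E\|\xi\|)\bigr)$ gives
\begin{equation}\label{eq:moment}
H(\xi)\le r\log(1+\bb E\|\xi\|)+O_r(1),
\qquad
h(\xi)\le r\log(1+\bb E\|\xi\|)+O_r(1),
\end{equation}
for $\xi$ with values in $\bb Z^r$ and for $\xi$ with a density on $\bb R^r$, respectively.

Let $V\subseteq\bb R^r$ be a convex body with $0$ in its interior. Its \emph{polar} is
\[
V^\circ:=\{y\mid\langle y,u\rangle\le1\text{ for all }u\in V\}.
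\]
Polarity reverses inclusions, and
$(V\cap V')^\circ=\operatorname{conv}\bigl(V^\circ\cup(V')^\circ\bigr)$. The Rogers--Shephard
inequality \cite{RS} states that every convex body $V\subseteq\bb R^r$ satisfies
\begin{equation}\label{eq:RS}
\vol(V-V)\le\binom{2r}r\vol V .
\end{equation}

\section{Subanalytic sets}
\label{app:subanalytic}

By \emph{subanalytic} we mean definable in the real field with restricted analytic functions.
This is an o-minimal structure, and we refer to \cite{DM} for the following facts. Compact
semianalytic sets are subanalytic, as are the restrictions to them of functions that are analytic
on a neighbourhood. Sets and functions defined from subanalytic ones by first-order formulas are
subanalytic. The boundary of a subanalytic set is Lebesgue-null, and taking the closure preserves
dimension. The image of an open subanalytic set under a map that is analytic and subanalytic has
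dimension equal to the maximal rank of the derivative. Finally, the structure is polynomially
bounded: a positive subanalytic function $\mu$ on $(0,1)$ satisfies $\mu(\delta)\ge\delta^a$ for
some $a>0$ and all small $\delta$.

We also use the Yomdin--Gromov parametrisation theorem, in the o-minimal form due to Pila and
Wilkie \cite{PW}. The following is a special case of \cite[Theorem~4.1]{BD}.

\begin{theorem}
\label{thm:param}
A bounded subanalytic set of dimension $D$ is the union of the images of finitely many $C^2$ maps
on $(0,1)^D$ whose partial derivatives of order at most $2$ are bounded.
\end{theorem}

\end{document}
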